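\documentclass[acmsmall,nonacm]{acmart}
\usepackage{mathtools,booktabs,xspace}
\newcommand{\mplang}{\textsf{MPLang}\xspace}
\newcommand{\amplang}{\textsf{A-MPLang}\xspace}
\newcommand{\relu}{\textsf{ReLU}\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dm}{\Diamond}
\newcommand{\wk}{\mathsf{w}}
\newcommand{\black}{\mathsf{black}}

\begin{document}

\title{GNN Verification Is Undecidable Without Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study satisfiability and containment for \mplang, a query language for graph neural networks (GNNs) with sum aggregation and linear layers. Known undecidability proofs for GNNs use non-linear activations to implement Boolean tests. We show that no activation is needed. On directed graphs, it is undecidable whether a purely linear GNN ever produces a positive output, even without node features. As a consequence, bag containment is undecidable for unions of oriented path queries over one binary relation. On undirected coloured graphs, satisfiability of linear GNNs is decidable: a satisfiable expression whose walk coefficients are integers bounded by $B$ has a model of degree at most $2B+1$. This positive result is tight in three ways. Satisfiability becomes undecidable if we add a second edge relation, a second threshold, or one \relu neuron. In particular, containment between two linear GNN classifiers is undecidable on undirected graphs. A single hidden layer of constant size has the same effect for every non-affine activation that does not oscillate at infinity.
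\end{abstract}

\keywords{graph neural network, satisfiability, containment, walk counts, Hilbert's tenth problem}

\maketitle

\section{Introduction}

\paragraph{\bf Context.}
A graph neural network (GNN) with a threshold on its output selects nodes of a graph, and is therefore a query \cite{BKMPRS}. Verifying such a network leads to the classical problems of static analysis. Can the network select any node at all? Is every node selected by one network also selected by another?

The known answers depend on the activation function. For GNNs with sum aggregation and no global readout, Benedikt, Lu and Tan \cite{BLT} show that satisfiability is decidable when all layers use eventually constant activations, and undecidable with \relu. Further decidability results appear in \cite{NSST,BLPT}, and further undecidability results in \cite{SL}; see \cite{KL} for a survey. To our knowledge, all these undecidability proofs use a non-linearity to test that the input encodes a solution of a hard problem.

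The language \mplang \cite{GSV} makes it possible to separate the effect of activations from that of linear message passing. Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche \cite{BGLPV,BoolReLU} use it to compare activations in the presence of linear layers. Their baseline is \amplang, the fragment with no activation. They show that it computes only linear combinations of walk counts, that its Boolean queries are not closed under conjunction, and that it does not contain modal logic \cite{BGLPV}.

\paragraph{\bf Problems studied.}
We ask how much of the difficulty of GNN verification is due to activation functions. Since \amplang is contained in every variant of \mplang, the question comes down to satisfiability and containment for this fragment. Its limited expressive power suggests that both should be easy. In particular, the Boolean tests on which the known reductions rest are not available.

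\paragraph{\bf Our results.}
We settle the decidability of both problems for every choice of edge relations.
\begin{itemize}
\item \underline{Directed graphs.}
Satisfiability of \amplang is undecidable on directed graphs, and on graphs with two undirected edge relations, even without colours (Theorem~\ref{thm:directed}). It follows that linear inequalities between homomorphism counts of oriented paths are undecidable (Corollary~\ref{cor:bag}). This strengthens the theorem of Ioannidis and Ramakrishnan \cite{IR} on bag containment of unions of conjunctive queries.

\item \underline{Undirected graphs, one threshold.}
With a single undirected edge relation, which is the setting of \cite{BGLPV}, satisfiability of \amplang is decidable for any number of colours. We give an explicit degree bound for a smallest model (Theorem~\ref{thm:small}).

\item \underline{Beyond one threshold.}
In the same setting, containment of \amplang is undecidable (Theorem~\ref{thm:containment}). Thus one can decide whether a linear GNN with two output classes ever predicts a given class, but one cannot do so with three classes. Satisfiability also becomes undecidable after adding one \relu neuron, or a constant number of neurons with any non-affine activation that does not oscillate (Corollary~\ref{cor:activations}).
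\end{itemize}

\paragraph{\bf Types of graphs and queries.}
We use unnormalised sum aggregation, rational coefficients and exact arithmetic. Inputs are finite graphs of arbitrary degree. On directed graphs, a network may aggregate separately over in-neighbours and out-neighbours, as in \cite{BLT}. The lower bounds hold for expressions of fixed depth over a fixed number of colours, and use no global readout.

\paragraph{\bf Our techniques.}
Each result rests on a different operation on walks. On directed graphs, we \emph{retrace} a walk to the place where it went wrong. This yields a linear penalty that outweighs all unintended walks and so replaces a Boolean test. For decidability, we insert \emph{detours} at nodes of large degree, and conclude that either a very simple model exists or pruning these nodes never lowers the output. For containment, we use walk counts to describe trees with just two nodes of large degree. One of them carries the unknowns of a Diophantine system, and the other checks all their products with a single squaring.

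\paragraph{\bf Organization of the paper.}
Sections~\ref{sec:prelims} and~\ref{sec:language} fix notation and define the decision problems. Section~\ref{sec:directed} treats directed graphs. Sections~\ref{sec:one} and~\ref{sec:two} treat undirected graphs, and Section~\ref{sec:final} lists open problems. Two proofs that do not involve graphs are given in the appendix.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Graphs and colours.}
A \emph{signature} is a finite non-empty set $\Gamma$ of labels with an involution $\ell\mapsto\bar\ell$. A \emph{$\Gamma$-graph} has a finite set of nodes and an irreflexive binary relation $E_\ell$ for each $\ell\in\Gamma$, where $E_{\bar\ell}$ is the converse of $E_\ell$. If $(v,u)\in E_\ell$, then $u$ is an \emph{$\ell$-neighbour} of $v$. For $|\Gamma|=1$ we obtain the \emph{undirected graphs}. For $\Gamma=\{\rightarrow,\leftarrow\}$, with the two labels exchanged by the involution, we obtain the \emph{directed graphs}. In a \emph{coloured} graph, each node has exactly one of finitely many colours. A \emph{pointed} graph has a distinguished node.

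\paragraph{Walks and trees.}
For a word $w=\ell_1\cdots\ell_n$, a \emph{$w$-walk} is a sequence of nodes $v_0,\dots,v_n$ with $(v_{i-1},v_i)\in E_{\ell_i}$ for all $i$. Its reversal is a $\bar w$-walk, where $\bar w=\bar\ell_n\cdots\bar\ell_1$. Trees are finite and are pointed at their root. The \emph{depth} of a node is its distance from the root, and the \emph{height} of a tree is its largest depth.

\paragraph{Diophantine equations.}
We let $0\in\N$, and use the negative solution of Hilbert's tenth problem in the following form.

\begin{theorem}[\cite{Mat}]\label{thm:h10}
For suitable fixed bounds on the degree and on the numbers of unknowns and equations, the following problems are undecidable.
\begin{enumerate}
\item Does a given integer polynomial have a zero in the positive integers?
\item Do finitely many given integer polynomials of degree at most two have a common zero in $\N$?
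\end{enumerate}
\end{theorem}

The bounds in (1) come from a Diophantine definition of one fixed undecidable set. Item (2) follows by introducing a new unknown for each intermediate product.

\section{The language \mplang and its Decision Problems}\label{sec:language}

\subsection{Syntax and semantics}

Let $\Sigma$ be a set of functions $\R\to\R$. We use the language of \cite{GSV,BGLPV}, with one aggregation operator per label. The expressions of $\Sigma$-\mplang are
\[
e\ ::=\ 1\mid P_c\mid a\,e\mid e+e\mid \dm_\ell\, e\mid\sigma(e),
\]
where $c$ is a colour, $a\in\Q$, $\ell\in\Gamma$ and $\sigma\in\Sigma$. On a coloured $\Gamma$-graph, an expression $e$ assigns a number $e(v)$ to each node $v$. The expression $P_c$ is the indicator of colour $c$, and $(\dm_\ell\,e)(v)$ is the sum of $e(u)$ over the $\ell$-neighbours $u$ of $v$. All other operations act pointwise. On undirected graphs we omit the label. For a tree $T$, we write $e(T)$ for the value at the root.

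The language $\Sigma$-\mplang corresponds to GNNs whose layers use the identity or an activation from $\Sigma$ \cite{BGLPV}. The case $\Sigma=\emptyset$ is \amplang, and corresponds to \emph{linear} GNNs. An \emph{integer expression} is an \amplang expression with integer coefficients. It takes only integer values.

For $w=\ell_1\cdots\ell_n$ we write $\dm_w$ for $\dm_{\ell_1}\cdots\dm_{\ell_n}$. Thus $(\dm_w e)(v)$ sums $e$ over the endpoints of all $w$-walks from $v$. On undirected graphs, linearity and $1=\sum_cP_c$ bring every \amplang expression into the normal form of \cite{BGLPV},
\begin{equation}\label{eq:nf}
\sum_c\sum_{i=0}^n p_{c,i}\,\dm^iP_c .
\end{equation}
The \emph{depth} of an expression is the nesting depth of its aggregation operators.

\subsection{Satisfiability and containment}

An expression $e$ \emph{selects} the nodes $v$ with $e(v)>0$. It is \emph{satisfiable} if it selects some node of some graph. It is \emph{contained} in $e'$ if, on every graph, $e'$ selects all nodes that $e$ selects. If $e'$ is an integer expression, then $1-e'$ selects exactly the nodes that $e'$ does not. Non-containment for \amplang is therefore the problem of making two expressions positive at the same node.

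On undirected graphs, both problems can be restricted to trees.

\begin{lemma}\label{lem:trees}
For every pointed undirected coloured graph $(G,v)$ and every $n$, there is a coloured tree $T$ of height at most $n$ such that $e(T)=e(v)$ for all \amplang expressions $e$ of depth at most $n$.
\end{lemma}

\begin{proof}
Let $T$ be the tree of non-backtracking walks from $v$ of length at most $n$, each coloured like its endpoint. Every walk from $v$ of length at most $n$ lifts uniquely to a walk from the root of $T$. Now apply~\eqref{eq:nf}.
\end{proof}

\section{Directed Graphs: No Activation Function Needed}\label{sec:directed}

We begin with signatures that have at least two labels.

\begin{theorem}\label{thm:directed}
If $|\Gamma|\ge2$, then satisfiability of \amplang on $\Gamma$-graphs is undecidable, even for expressions of fixed depth that mention no colour.
\end{theorem}

Linear expressions can multiply on suitable graphs, by sending a value to the neighbours and collecting it again. This device is also used in \cite{BLT}.

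\begin{example}
Suppose that $v$ has $x$ out-neighbours, each of in-degree one. Then $(\dm_\rightarrow\dm_\leftarrow)^j1$ has value $x^j$ at $v$. Now give one out-neighbour a second in-neighbour $v'$. Walks can escape through $v'$, and for $j\ge2$ their number grows with the out-degree of $v'$. No fixed penalty for the extra edge can compensate for them.
\end{example}

We therefore need a penalty that is paid once for each escaping walk.

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Let $g\in\Z[x_1,\dots,x_k]$, and write $f\coloneqq1-g^2=\sum_\alpha f_\alpha x^\alpha$. At an integer point, $f$ equals $1$ if $g$ vanishes and is at most $0$ otherwise. We construct an expression that is satisfiable if and only if $g$ has a zero in the positive integers.

Since $|\Gamma|\ge2$, we can choose labels $\ell_1,\dots,\ell_k$ with $\ell_{i+1}\ne\bar\ell_i$ for all $i<k$. Fix a node $v$ of any $\Gamma$-graph. A \emph{spine} is an $\ell_1\cdots\ell_k$-walk $s=(u_0,\dots,u_k)$ from $v$. Let $x(s)$ be the vector whose $i$-th entry is the number of $\ell_i$-neighbours of $u_{i-1}$. All its entries are positive.

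\smallskip\noindent\emph{Monomials.}
For each exponent vector $\alpha$ of $f$, let
\[
w_\alpha\coloneqq \ell_1\cdots\ell_k\;\,
\bar\ell_k(\ell_k\bar\ell_k)^{\alpha_k}\;\,
\bar\ell_{k-1}(\ell_{k-1}\bar\ell_{k-1})^{\alpha_{k-1}}\cdots\;
\bar\ell_1(\ell_1\bar\ell_1)^{\alpha_1}.
\]
Call the positions written as $\ell_i$ \emph{down steps} and those written as $\bar\ell_i$ \emph{up steps}. They match like brackets. A $w_\alpha$-walk is \emph{faithful} if every up step ends at the node where its matching down step began. A faithful walk from $v$ is determined by a spine together with $\alpha_i$ choices of an $\ell_i$-neighbour of $u_{i-1}$, for each $i$. Hence there are exactly $\sum_sx(s)^\alpha$ faithful walks.

\smallskip\noindent\emph{Penalties.}
For each up step, write $w_\alpha=w'\,\bar\ell_i\,w''$ and consider
\begin{equation}\label{eq:penalty}
\dm_{w_\alpha}\,\dm_{\overline{w''}}\,\dm_{\ell_i}\bigl(\dm_{\bar\ell_i}1-1\bigr).
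\end{equation}
Let $\pi_\alpha$ be the sum of these expressions over all up steps. A walk whose last label is $\ell_i$ ends at a node with at least one $\bar\ell_i$-neighbour. So every walk contributes a non-negative amount to~\eqref{eq:penalty}.

Take an unfaithful $w_\alpha$-walk and its first offending up step, with label $\bar\ell_i$. This step begins at the node $u$ where the matching down step ended, and it does not return along the same edge. Hence $u$ has at least two $\bar\ell_i$-neighbours. Follow the walk to its end, and then retrace it back to this visit of $u$. The extended walk contributes at least $1$ to~\eqref{eq:penalty}. Different walks have different extensions, so
\[
0\ \le\ (\dm_{w_\alpha}1)(v)-\sum_sx(s)^\alpha\ \le\ \pi_\alpha(v).
\]

\smallskip\noindent\emph{The reduction.}
Put
\[
e\coloneqq\sum_\alpha\bigl(f_\alpha\,\dm_{w_\alpha}1-|f_\alpha|\,\pi_\alpha\bigr).
\]
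Then $e(v)\le\sum_sf(x(s))$ at every node of every $\Gamma$-graph. If $g$ has no zero in the positive integers, then $e$ is unsatisfiable.

Conversely, let $x$ be such a zero. Take the tree $T$ of height $k$ in which each node of depth $i-1$ has $x_i$ children, all of them $\ell_i$-neighbours. Because $\ell_{i+1}\ne\bar\ell_i$, the $\ell_{i+1}$-neighbours of a node of depth $i$ are exactly its children, and its only $\bar\ell_i$-neighbour is its parent. So, on walks from the root, a position written as $\ell_i$ always leads from depth $i-1$ to depth $i$, and one written as $\bar\ell_i$ leads back to the parent. This also holds in the retraced part of~\eqref{eq:penalty}. All walks in~\eqref{eq:penalty} therefore end at depth $i$, where $\dm_{\bar\ell_i}1=1$. Thus all penalties vanish, and $e(T)=\sum_sf(x)=x_1\cdots x_k>0$.

The depth of $e$ depends only on $k$ and the degree of $g$. Theorem~\ref{thm:h10}(1) completes the proof.
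\end{proof}

The proof also applies to a sum over all nodes. An \emph{oriented path} is a path in which each edge has been given a direction. We write $\hom(P,G)$ for the number of homomorphisms from $P$ to $G$.

\begin{corollary}\label{cor:bag}
Given two finite lists of oriented paths $P_1,\dots,P_r$ and $Q_1,\dots,Q_s$, possibly with repetitions, it is undecidable whether
$\sum_i\hom(P_i,G)\le\sum_j\hom(Q_j,G)$
holds for all directed graphs $G$.
\end{corollary}

\begin{proof}
Take all $\ell_i$ to be $\rightarrow$. Then $e$ is an integer combination of terms $\dm_w1$ in which $w$ begins with $k$ forward steps. On $T$, it therefore vanishes everywhere except at the root. Hence $\sum_ve(v)>0$ on some directed graph if and only if $g$ has a zero in the positive integers. Finally, $\sum_v(\dm_w1)(v)$ counts the homomorphisms from the oriented path described by $w$. Place the terms with positive coefficients on the left, and the others on the right.
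\end{proof}

The argument is unchanged if $G$ may have loops. In database terms, containment of unions of Boolean conjunctive queries under bag semantics, shown undecidable in \cite{IR}, remains undecidable when there is one binary relation and every disjunct is an oriented path.

\section{Undirected Graphs: One Threshold}\label{sec:one}

The remaining signature is that of undirected graphs. Here the labels of a walk no longer tell forward steps from backward ones, and the answer changes.

\begin{theorem}\label{thm:small}
Let $e$ be an expression of the form~\eqref{eq:nf} whose coefficients are integers of absolute value at most $B\ge1$. If $e$ is satisfiable on undirected coloured graphs, then $e(T)>0$ for a coloured tree $T$ of height at most $n$ and maximum degree at most $2B+1$.
\end{theorem}

Any \amplang expression can be scaled and brought into this form in polynomial time. The tree then has at most exponential size, so it can be guessed and checked. Together with Theorem~\ref{thm:directed}, this gives a dichotomy.

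\begin{corollary}
Satisfiability of \amplang on coloured $\Gamma$-graphs is decidable if and only if $|\Gamma|=1$. In that case it is in \textsc{NExpTime}.
\end{corollary}

Decidability extends to node features in $\{0,1\}^d$, by regarding each vector as a colour. It also extends to features in $[0,1]^d$, since an affine function attains its maximum over a box at a corner.

The proof of the theorem uses one elementary estimate several times.

\begin{lemma}\label{lem:dom}
Let $D\ge2$, and let $y_0,\dots,y_J\ge0$ satisfy $y_{j+1}\ge Dy_j$. Let $\gamma_0,\dots,\gamma_J$ be integers with $|\gamma_j|\le D-1$ and $\gamma_J\ne0$. Then $\sum_j\gamma_jy_j$ has the sign of $\gamma_J$ if $y_J>0$, and is zero otherwise.
\end{lemma}

\begin{proof}
We have $\sum_{j<J}|\gamma_j|y_j\le(1-D^{-J})\,y_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $D\coloneqq2B+1$. Deleting the nodes of depth greater than $n$ does not change $e(T)$, so we only need to bound the degree.

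\smallskip\noindent\emph{The best colours.}
Put $p_c(X)\coloneqq\sum_ip_{c,i}X^i$. Among the even parts of the $p_c$, choose the one that is largest for large $X$. Do the same for the odd parts, and let $q(X)=\sum_iq_iX^i$ be the sum of the two choices. In a tree, the length of a walk from the root to $u$ has the parity of the depth of $u$. We can therefore colour any tree by the parity of depth so that $e$ takes the value $\sum_iq_iW_i$, where $W_i$ is the number of walks of length $i$ from the root.

\smallskip\noindent\emph{Two simple models.}
Suppose that $q$ has a positive leading coefficient. Take the tree of height $n$ whose nodes of depth less than $n$ have degree $D$. Then $W_i=D^i$ for $i\le n$, and $q(D)>0$ by Lemma~\ref{lem:dom}. We may thus assume that $q$ is zero or has a negative leading coefficient.

Let $m\coloneqq\deg q-1$, with $m\coloneqq-1$ if $q=0$. Let $I$ be the set of all $i$ with $0\le i\le m$ and $i\equiv m\pmod 2$, and put $s_i\coloneqq q_i+q_{i+1}$ for $i\in I$. For every sequence $(y_i)$,
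\begin{equation}\label{eq:pairs}
\sum_iq_iy_i=\sum_{i\in I}q_{i+1}(y_{i+1}-y_i)+\sum_{i\in I}s_iy_i+
\begin{cases}q_0y_0&\text{if $m$ is odd,}\\0&\text{if $m$ is even.}\end{cases}
\end{equation}
Suppose that the last non-zero $s_i$ is positive. Take $K_{1,D}$, rooted at its centre if $m$ is odd and at a leaf if $m$ is even. Then $W_{i+1}=W_i=D^{\lceil i/2\rceil}$ for $i\in I$. By~\eqref{eq:pairs} and Lemma~\ref{lem:dom}, $\sum_iq_iW_i>0$. We may thus also assume that the last non-zero $s_i$, if there is one, is negative.

\smallskip\noindent\emph{Pruning.}
By Lemma~\ref{lem:trees}, there is a tree $T$, with colouring $c$, such that $e(T)>0$. Call a node \emph{heavy} if its degree in $T$ exceeds $D$. Let $T'$ be obtained by deleting all proper descendants of heavy nodes. All degrees in $T'$ are at most $D$. We claim that $e(T')\ge e(T)$.

A walk from the root of $T$ is \emph{lost} if it visits a deleted node. Let $z_i(u)$ count the lost walks of length $i$ that end at $u$, and let $Z_i\coloneqq\sum_uz_i(u)$. Note that $Z_0=0$. A lost walk visits a heavy node before its last step. At its first visit to a heavy node, insert a detour to a neighbour and back. There are at least $D+1$ ways to do so. Each gives a lost walk with the same endpoint, from which the original walk and the detour can be recovered. Hence
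\begin{equation}\label{eq:growth}
z_{i+2}(u)\ge D\,z_i(u)\qquad\text{and}\qquad Z_{i+2}\ge D\,Z_i .
\end{equation}

We need the same growth for $Y_i\coloneqq Z_{i+1}-Z_i$. The lost walks of length $i+1$ whose last step reverses the preceding one correspond bijectively to the lost walks of length $i$. So $Y_i$ counts the other lost walks of length $i+1$. A detour keeps a walk in this class, unless it is inserted just before the last step and goes to the endpoint of the walk. At least $D$ choices remain, and therefore
\begin{equation}\label{eq:growth2}
Y_{i+2}\ge D\,Y_i\ge0 .
\end{equation}

Fix a node $u$. The number $z_i(u)$ vanishes unless $i$ has the parity of the depth of $u$. The part of $p_{c(u)}-q$ with this parity is zero or has a negative leading coefficient, and its coefficients are bounded by $2B=D-1$. Lemma~\ref{lem:dom}, \eqref{eq:growth} and~\eqref{eq:pairs} now give
\[
e(T)-e(T')=\sum_u\sum_ip_{c(u),i}\,z_i(u)\ \le\ \sum_iq_iZ_i=\sum_{i\in I}q_{i+1}Y_i+\sum_{i\in I}s_iZ_i .
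\]
In both sums on the right, the last non-zero coefficient, if any, is negative. By Lemma~\ref{lem:dom}, \eqref{eq:growth} and~\eqref{eq:growth2}, neither sum is positive. This proves the claim.
\end{proof}

\section{Beyond One Threshold}\label{sec:two}

Theorem~\ref{thm:small} does not decide containment, because the Boolean queries of \amplang are not closed under conjunction \cite{BGLPV}. We now show that no algorithm does. All graphs in this section are undirected.

\begin{theorem}\label{thm:containment}
Containment of \amplang on undirected coloured graphs is undecidable, even for a fixed number of colours and expressions of fixed depth.
\end{theorem}

We derive the theorem from the following statement, which also lets us treat activations.

\begin{proposition}\label{prop:main}
From a system as in Theorem~\ref{thm:h10}(2), one can compute integer expressions $f$ and $g$ such that the following are equivalent.
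\begin{enumerate}
\item The system has a solution in $\N$.
\item At some node of some coloured graph, $f=1$ and $g=0$.
\item At some node of some coloured graph, $|g|<f$.
\end{enumerate}
The depth and the number of colours depend only on the numbers of unknowns and equations.
\end{proposition}

Condition (3) says that $f+g$ and $f-g$ can be positive together, that is, that $f+g$ is not contained in $1-f+g$. Theorem~\ref{thm:containment} follows. Equivalently, (3) says that the linear GNN with the three class scores $0$, $-f-g$ and $-f+g$ sometimes gives its first class the strictly highest score.

\subsection{Proof of Proposition~\ref{prop:main}}

\paragraph{One equation with one square.}
We first bring the system into a shape that walk counts can evaluate.

\begin{lemma}\label{lem:square}
From a system as in Theorem~\ref{thm:h10}(2), one can compute univariate integer polynomials $F_0,\dots,F_m$ such that the system is solvable if and only if
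\begin{equation}\label{eq:square}
M^2+F_0(N)+\sum_{i=1}^ma_iF_i(N)=0
\end{equation}
has a solution $M,N,a_1,\dots,a_m\in\N$ with $\sum_ia_i\le N$. The leading coefficient of $F_0$ is negative, those of $F_1,\dots,F_m$ are positive, and $\deg F_0>\deg F_i+1$ for $i\ge1$. The degrees and the number $m\ge1$ depend only on the numbers of unknowns and equations.
\end{lemma}

The proof is in Appendix~\ref{app}. The idea is to store the unknowns as digits of $M$, in a base that depends on $N$. Their pairwise products then appear as digits of $M^2$.

\paragraph{Double brooms.}
Fix an even number $L\ge\deg F_0\ge2$. Our colours are the integers from $-L$ to $L$, white, black, and $d_1,\dots,d_m$. A \emph{double broom} consists of a path
\[
u_{-L},\ \dots,\ u_0,\ \dots,\ u_{L+2}
\]
with root $u_0$, together with $M\ge0$ leaves attached to $u_{-L}$ and $N\ge0$ leaves attached to $u_{L+2}$. We call these the \emph{near} and \emph{far} leaves. It is coloured as follows:
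\begin{itemize}
\item the root has colour $0$, and for $1\le j\le L$ the two nodes of depth $j$ have colours $j$ and $-j$, in either order;
\item all nodes of depth $L+1$ are white, and $u_{L+2}$ is black;
\item the far leaves have arbitrary colours.
\end{itemize}
We write $a_i$ for the number of far leaves of colour $d_i$. The two groups of leaves lie at different depths. This will let us allow the colours $d_i$ in one group and forbid them in the other.

\paragraph{Walk counts recognise double brooms.}
We call the following expressions \emph{probes}:
\begin{enumerate}
\item[(P1)] $\dm^i1$, for $i\le L$;
\item[(P2)] $\dm^iP_c$, for $i\le L+1$ and each colour $c$ other than white;
\item[(P3)] $\dm^{L+2}P_\black$;
\item[(P4)] $\dm^{L+2}1-\dm^{L+1}1$;
\item[(P5)] $\dm^{L+4}1-\dm^{L+3}1-\dm^{L+1}1$.
\end{enumerate}
In the rest of this section, a \emph{star} is a tree of height at most one.

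\begin{lemma}\label{lem:probes}
\begin{enumerate}
\item All probes are non-negative on every coloured tree that is not a star.
\item Each probe has the same value on all double brooms, called its \emph{target}.
\item A coloured tree on which all probes meet their targets is a double broom.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\wk(u)$ be the number of walks of length $L$ from the root to $u$. It vanishes unless the depth of $u$ is even and at most $L$. Let $S(u)$ be the set of nodes at distance two from $u$, and let $\kappa(u)\coloneqq|S(u)|$. In a tree, $(\dm^2e)(u)=\deg(u)\,e(u)+\sum_{u'\in S(u)}e(u')$. In particular $\kappa=\dm^21-\dm1$, and so
\begin{align}
\text{(P4)}&=\sum_u\wk(u)\,\kappa(u),\label{eq:p4}\\
\text{(P5)}&=\sum_u\wk(u)\Bigl(\deg(u)\,\bigl(\kappa(u)-1\bigr)+\sum_{u'\in S(u)}\kappa(u')\Bigr).\label{eq:p5}
\end{align}
If the tree is not a star, then every node of even depth has $\kappa\ge1$. This proves (1).

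Call a tree \emph{straight} if its nodes of depth at most $L$ are arranged and coloured as in a double broom. Let $n_i$ be the number of nodes of depth $i$. In a straight tree, $\kappa=2$ at all even depths up to $L-2$. At a node of depth $L$, we have $\wk=1$, and $\kappa$ is one more than the number of grandchildren. Thus~\eqref{eq:p4} becomes
\begin{equation}\label{eq:p4b}
\text{(P4)}=C_4+n_{L+2},
\end{equation}
where $C_4$ depends only on $L$. Suppose in addition that $n_{L+2}=1$. Let $x$ be the node of depth $L+2$, let $y'$ be its grandparent, and let $y$ be the other node of depth $L$. Then $\kappa(y)=1$, $\kappa(y')=2$ and $\kappa(x)=1+n_{L+4}$. The degree of $y$ drops out of~\eqref{eq:p5}, and we get
\begin{equation}\label{eq:p5b}
\text{(P5)}=C_5+\deg(y')+n_{L+4},
\end{equation}
where $C_5$ depends only on $L$. A double broom has $n_{L+2}=1$, $\deg(y')=2$ and $n_{L+4}=0$. This proves (2) for (P4) and (P5). The walks counted by (P1) and (P2) stay at depth at most $L$, where the two branches are symmetric, and (P3) equals $1$. So (2) holds.

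For (3), we first show by induction on $i\le L$ that the tree agrees with some double broom up to depth $i$. The case $i=0$ is given by (P2). Assume the claim for some $i<L$. Walks of length $i+1$ that end at depth at most $i$ never go deeper, so their numbers are as in a double broom. By (P1) and (P2), there are exactly two nodes of depth $i+1$, with colours $i+1$ and $-(i+1)$. For $i=0$ this suffices. For $i\ge1$, let $u$ be a node of depth $i$. The number of walks of length $i+2$ from the root to $u$ is a constant, determined by the first $i$ levels, plus the number of children of $u$. The target of (P2) for this length and the colour of $u$ allows at most one child. Hence both nodes of depth $i$ have exactly one child.

The tree is therefore straight. Equation~\eqref{eq:p4b} gives $n_{L+2}=1$. Since $\deg(y')\ge2$, equation~\eqref{eq:p5b} gives $\deg(y')=2$ and $n_{L+4}=0$. So the tree has the shape of a double broom. Its nodes of depth $L+1$ are white by (P2), and $x$ is black by (P3).
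\end{proof}

\paragraph{Walk counts evaluate the equation.}
Probe (P5) is unbounded below on stars. The expression that evaluates~\eqref{eq:square} will also serve to exclude them.

\begin{lemma}\label{lem:eval}
One can compute an integer expression $h$ and a number $t_0$ with the following properties.
\begin{enumerate}
\item On a double broom, $h$ equals the left-hand side of~\eqref{eq:square}.
\item On any coloured star whose root has $t\ge t_0$ children, $|h|\ge4t^{L/2+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a double broom, group the walks from the root by the sequence of nodes that they visit, identifying all near leaves with each other and all far leaves with each other. Each visit to a near leaf contributes a factor $M$ to the size of a group, and each visit to a far leaf contributes a factor $N$. It follows that
\[
\dm^{L+1}1=M+\beta',\qquad \dm^{L+3}1=M^2+\alpha M+N+\beta,
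\]
for computable $\alpha,\beta,\beta'\in\N$ that depend only on $L$.

For $j\le L$, a walk of length $L+2+2j$ from the root to $u_{L+2}$ is too short to visit a near leaf. It makes at most $j$ visits to far leaves, and exactly one group makes $j$ of them. So the number of these walks is $\varphi_j(N)$, for a computable monic integer polynomial $\varphi_j$ of degree $j$. Consequently,
\[
\dm^{L+2+2j}P_\black=\varphi_j(N),\qquad \dm^{L+3+2j}P_{d_i}=a_i\,\varphi_j(N).
\]
Choose integers $\gamma_{ij}$ with $F_0(N)-N+\alpha\beta'-\beta=\sum_j\gamma_{0j}\varphi_j(N)$ and $F_i(N)=\sum_j\gamma_{ij}\varphi_j(N)$ for $i\ge1$. Then (1) holds for
\[
h\coloneqq\dm^{L+3}1-\alpha\,\dm^{L+1}1+\sum_j\gamma_{0j}\,\dm^{L+2+2j}P_\black+\sum_{i\ge1}\sum_j\gamma_{ij}\,\dm^{L+3+2j}P_{d_i}.
\]

For $i\ge0$, the polynomial $\tilde F_i(t)\coloneqq\sum_j\gamma_{ij}t^j$ has the same leading term as $F_i$. Consider a star whose root has $t$ children, $t_i$ of which have colour $d_i$. Let $b=1$ if the root is black, and $b=0$ otherwise. Since $L$ is even,
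\[
h=t^{L/2+1}\Bigl(t-\alpha+b\,\tilde F_0(t)+\sum_{i\ge1}t_i\tilde F_i(t)\Bigr).
\]
For large $t$, all $\tilde F_i(t)$ with $i\ge1$ are positive. If $b=0$, the bracket is then at least $t-\alpha$. If $b=1$, it is at most $t+\tilde F_0(t)+t\sum_{i\ge1}\tilde F_i(t)$, which tends to $-\infty$ by Lemma~\ref{lem:square}. This proves (2).
\end{proof}

\paragraph{Two thresholds suffice.}
It remains to merge the probes and $h$ into two expressions.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\pi_1,\dots,\pi_r$ be the probes minus their targets, and put
\[
f\coloneqq1-\sum_{i=1}^r\pi_i .
\]
Consider a star whose root has $t\ge1$ children, and let $y\coloneqq t^{L/2+1}$. Probe (P5) equals $-y$, and all other probes lie between $0$ and $y$. After increasing $t_0$, we therefore have
\begin{equation}\label{eq:large}
|\pi_i|\le2y,\qquad f\le2y,\qquad|h|\ge4y
\end{equation}
whenever $t\ge t_0$. Call such stars \emph{large}. There are only finitely many other coloured stars. By Lemma~\ref{lem:probes}(1), we can thus compute an integer $U\ge1$ such that $\pi_i\ge-U$, for all $i$, on every tree that is not a large star. Put
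\[
R\coloneqq rU+1,\qquad g\coloneqq\sum_{i=1}^rR^i\pi_i+R^{r+1}h .
\]

If the system is solvable, then Lemma~\ref{lem:square} provides the parameters of a double broom on which $h=0$. All $\pi_i$ vanish there, so $f=1$ and $g=0$. Hence (1) implies (2), and (2) clearly implies (3).

Assume (3). By Lemma~\ref{lem:trees}, we have $|g|<f$ on a tree $T$. On a large star, \eqref{eq:large} gives $|g|\ge4yR^{r+1}-2yR^{r+1}\ge2y\ge f$, so $T$ is not a large star. Since $f>0$, we have $\sum_i\pi_i\le0$ on $T$. Together with $\pi_i\ge-U$, this yields $|\pi_i|<R$ for all $i$, and $f\le R$.

Now $g$ is a multiple of $R$ with $|g|<R$, so $g=0$. Reading this equation in base $R$, from the lowest digit upwards, shows that $\pi_1=\dots=\pi_r=0$ and $h=0$. By Lemma~\ref{lem:probes}(3), $T$ is a double broom. By Lemma~\ref{lem:eval}(1), its parameters solve~\eqref{eq:square}. So (1) holds.

Finally, the depth and the number of colours depend only on $L$ and $m$.
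\end{proof}

\subsection{Adding an activation function}

For $\sigma:\R\to\R$ and $c\in\Q$, let
\[
\psi_c(x)\coloneqq\sigma(c+x)+\sigma(c-x)-2\sigma(c).
\]
We call $\sigma$ \emph{non-oscillating} if every $\psi_c(x)$ has a limit in $[-\infty,\infty]$ as $x\to\infty$. This holds for polynomials, and for all functions with an affine asymptote at each of $+\infty$ and $-\infty$. The latter include all eventually constant functions, \relu, sigmoid, tanh, softplus and GELU.

\begin{lemma}\label{lem:bump}
If $\sigma$ is non-oscillating and its restriction to $\Q$ is not affine, then some $\psi_c$ has a non-zero limit.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{corollary}\label{cor:activations}
Let $\sigma$ be non-oscillating and not affine on $\Q$. Then satisfiability of $\{\sigma\}$-\mplang on undirected coloured graphs is undecidable, even for expressions with at most six occurrences of $\sigma$, none of them in the scope of $\dm$ or of another activation. For \relu, one occurrence suffices.
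\end{corollary}

\begin{proof}
Take $f$ and $g$ from Proposition~\ref{prop:main}. For \relu, use $f+g-2\,\relu(g)=f-|g|$. In general, Lemma~\ref{lem:bump} gives a function $\psi=\pm\psi_c$, a rational $\delta>0$ and an integer $K\ge1$ with $\psi(x)\ge\delta$ for all $x\ge K$. These depend only on $\sigma$. The function $\psi$ is even and $\psi(0)=0$. As $f$ and $g$ take integer values,
\[
\delta-\psi\bigl(K(f-1)\bigr)-\psi(Kg)
\]
is positive exactly where $f=1$ and $g=0$.
\end{proof}

\subsection{Comparison with earlier undecidability results}

Benedikt, Lu and Tan \cite{BLT} already prove undecidability for \relu-GNNs on undirected graphs. Their networks use many activated neurons, spread over several layers. Corollary~\ref{cor:activations} reduces this to one neuron, and Theorem~\ref{thm:small} shows that it cannot be reduced to zero. On directed graphs, Theorem~\ref{thm:directed} removes the last neuron as well.

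Our results are consistent with the decidability results of \cite{BLT,NSST} for eventually constant activations, because those networks have no linear layers. Together they show that such activations restore decidability by cutting off the values passed between layers.

The general idea of penalising ill-formed inputs is familiar from undecidability proofs for bag containment \cite{JKV,MO}. The queries used there can branch or contain inequalities. Retracing makes the idea work when only paths are available.

\section{Conclusion and Open Problems}\label{sec:final}

\begin{table}[t]
\caption{Static analysis of \mplang. The last row assumes that $\sigma$ is non-oscillating and not affine on $\Q$. The entries in the last column hold without colours.}\label{tbl}
\centering\small
\begin{tabular}{lll}
\toprule
 & undirected graphs & any other signature\\
\midrule
satisfiability, no activation & decidable (Thm.~\ref{thm:small}) & undecidable (Thm.~\ref{thm:directed})\\
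containment, no activation & undecidable (Thm.~\ref{thm:containment}) & undecidable (Thm.~\ref{thm:directed})\\
satisfiability, activation $\sigma$ & undecidable (Cor.~\ref{cor:activations}) & undecidable (Thm.~\ref{thm:directed})\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tbl} collects the results. Linear message passing with sum aggregation is enough to make GNN verification undecidable. Among the cases considered, the only exception is a single threshold on undirected graphs.

Several questions remain for undirected graphs. We do not know the exact complexity of satisfiability for \amplang, nor the least number of colours for which containment is undecidable. We also do not know whether one can decide if two \amplang expressions select the \emph{same} nodes. The usual reduction from containment to equivalence needs conjunction.

It is also natural to ask for the undirected counterpart of Corollary~\ref{cor:bag}. Can one decide whether a linear inequality between the total numbers of walks of different lengths holds in all graphs? For general homomorphism densities the corresponding problem is undecidable \cite{HN}, and our pruning argument depends on a fixed root. Finally, degree-normalised aggregation does not count walks, and would need a separate analysis.

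\appendix
\section{Deferred Proofs for Section 6}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
We use positional coding, a standard tool in the theory of Diophantine equations \cite{Mat}. Let the system have $s\ge1$ equations in the unknowns $x_1,\dots,x_k$. Introduce unknowns $z_{ij}$ for $i\le j$. Write the $r$-th equation as $\lambda_r(x,z)=0$, where $\lambda_r$ is affine with integer coefficients and $z_{ij}$ stands for $x_ix_j$. Put $A\coloneqq2\cdot3^k+s+1$ and
\begin{align*}
S(X)&\coloneqq\sum_ix_iX^{3^i},\\
Y(X)&\coloneqq\sum_iz_{ii}X^{2\cdot3^i}+2\sum_{i<j}z_{ij}X^{3^i+3^j}+\sum_{r=1}^s\lambda_r(x,z)\,X^{2\cdot3^k+r}.
\end{align*}
The exponents in $Y$ are distinct and less than $A$. Hence $Y=S^2$ as polynomials if and only if $z_{ij}=x_ix_j$ for all $i\le j$ and $x$ solves the system.

Let all unknowns range over $\N$, and let $N$ be their sum. For a computable integer $C\ge2$, the coefficients of $Y-S^2$ have absolute value at most $C(N+1)^2$. Put $t\coloneqq C(N+1)^2+1$. Then $|Y(t)-S(t)^2|<t^A$, and $Y(t)=S(t)^2$ only if $Y=S^2$. Consider the equation
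\begin{equation}\label{eq:coding}
M^2=t^{2A}+2t^AS(t)+Y(t).
\end{equation}
Its right-hand side is $Q^2+Y(t)-S(t)^2$, where $Q\coloneqq t^A+S(t)$. If $M\in\N$ and $M\ne Q$, then $|M^2-Q^2|\ge Q\ge t^A$. So~\eqref{eq:coding} holds if and only if $M=Q$ and $Y=S^2$. It is therefore solvable if and only if the system is.

Rename the unknowns $x_i$ and $z_{ij}$ other than $x_k$ as $a_1,\dots,a_m$. The right-hand side of~\eqref{eq:coding} has the form
\[
\Psi_0(t)+x_k\Psi(t)+\sum_{i=1}^ma_i\Psi_i(t).
\]
Here $\Psi_0$ has leading term $t^{2A}$, $\Psi$ has leading term $2t^{A+3^k}$, and $\Psi_1,\dots,\Psi_m$ have smaller degree than $\Psi$. Substitute $x_k=N-\sum_ia_i$, so that $x_k\ge0$ becomes $\sum_ia_i\le N$. We obtain~\eqref{eq:square} with
\[
F_0(N)\coloneqq-\Psi_0(t)-N\Psi(t),\qquad F_i(N)\coloneqq\Psi(t)-\Psi_i(t).
\]
For $i\ge1$, the polynomial $F_i$ has degree $2(A+3^k)$ in $N$ and a positive leading coefficient. Since $4A>2(A+3^k)+1$, the polynomial $F_0$ has degree $4A$ and a negative leading coefficient.
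\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Subtracting a constant from $\sigma$ changes no $\psi_c$, so assume that $\sigma(0)=0$. Suppose that every $\psi_c$ tends to $0$. From
\[
\psi_c(x+c)-\psi_0(x)=\sigma(x+2c)-\sigma(x)-2\sigma(c)
\]
we get $2\sigma(c)=\lim_{x\to\infty}\bigl(\sigma(x+2c)-\sigma(x)\bigr)$ for all $c\in\Q$. The right-hand side is additive in $c$. Hence $\sigma$ is linear on $\Q$, contrary to the assumption.
\end{proof}

\end{document}
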